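# The exact speed limit for target tracking on a sphere with bounded feedback gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order agents that follow a target on the unit sphere. Each agent copies the transported acceleration of the target and adds a feedback force of size at most $c_q$ times its position error plus $c_p$ times its velocity error. On a flat space, any positive gains suffice for every target. We show that on the sphere the target speed is limited by
$$\omega_*=\frac{c_p+\sqrt{c_p^2+4c_q}}{\sqrt2}.$$
A target that may move at speed $\omega_*$ and reacts to a single agent prevents the complete rendezvous, for every causal feedback law and every nonzero initial error. For $\omega<\omega_*$, an explicit nonlinear law gives exponential rendezvous with all targets of speed at most $\omega$. This holds for any number of sufficiently weakly coupled agents whose initial errors are at most a small multiple of $\omega_*-\omega$, and this radius has the optimal order as $\omega\uparrow\omega_*$. Finally, if all agents use the same memoryless, $C^1$, rotation-equivariant law, a uniform circular motion faster than $\omega_*$ prevents the rendezvous for almost all initial data, whatever the coupling strength.

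## 1. Introduction

In a target tracking problem, agents use information about a moving target to approach it and stay with it. The standard feedback for a double integrator is a spring toward the target together with a damper on the relative velocity, as in Olfati-Saber [9]. On a flat space, an agent that also copies the target's acceleration has an error $y$ satisfying $\ddot y+c_p\dot y+c_qy=0$. Arbitrarily small positive gains therefore track arbitrarily fast targets.

Tracking laws on curved spaces contain additional terms. Bullo and Murray [2] gave a general construction based on transport maps. Almost global results were proved by Nayak and Banavar [8] and by Welde and Kumar [12], and a law on hyperbolic space appears in [11]. Choi, Kwon and Seo [3] introduced a multi-agent model on $\mathbb S^2$ and studied it in a frame moving with the target. Wu, Yi and Rantzer [13] showed how the Jacobi operator enters the linearized error equation, and they added a term to compensate for it.

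Such a compensating term is of the order of the position error times the square of the target speed. It is thus a feedback gain that grows with the speed. The works above give sufficient conditions for particular laws. We ask how much gain *every* law needs, and we answer this exactly for local tracking in the setting of [3]. We know of no earlier bound of this kind. For first-order pursuit under positive curvature, see [1].

Let the target $(q_\gamma,p_\gamma)\in T\mathbb S^2$ satisfy
$$\dot q_\gamma=p_\gamma,\qquad \dot p_\gamma=-|p_\gamma|^2q_\gamma+U_\gamma(t),\tag{1.1}$$
where $U_\gamma\perp q_\gamma$ is continuous. Write $\Pi_q=I-qq^T$, and let
$$P_{z_1\to z_2}=\langle z_1,z_2\rangle I+z_2z_1^T-z_1z_2^T$$
be the transport operator of [2, 3]. We consider $N$ agents $(q_i,p_i)\in T\mathbb S^2$ governed by
$$\dot q_i=p_i,\qquad \dot p_i=-|p_i|^2q_i+\frac{\sigma}{N}\sum_{j=1}^N\Pi_{q_i}q_j+P_{q_\gamma\to q_i}U_\gamma+F_i .\tag{1.2}$$
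The four terms are the centripetal force, the cooperative force with constant strength $\sigma\in\mathbb R$, the transported target acceleration, and a feedback force $F_i\perp q_i$. The tracking error of the $i$th agent is
$$d_i=|q_i-q_\gamma|+|p_i-P_{q_\gamma\to q_i}p_\gamma|.$$

**Definition 1.1.** Let $c_q,c_p>0$.

1. The feedback has *gains* $(c_q,c_p)$ if
$$|F_i|\le c_q|q_i-q_\gamma|+c_p|p_i-P_{q_\gamma\to q_i}p_\gamma|.\tag{1.3}$$
2. Fix the initial phases of the target and the agents, and a speed bound $\omega$. A *causal law* assigns to each target with $|p_\gamma|\le\omega$ a locally absolutely continuous solution of (1.2) on $[0,\infty)$, with measurable $F_i$. Targets that agree on $[0,T]$ must receive solutions that agree on $[0,T]$.
3. The *complete rendezvous* occurs if $\max_i|q_i(t)-q_\gamma(t)|\to0$ as $t\to\infty$.

A causal law may be nonlinear or discontinuous, and it may have memory. The basic example of (1.3) is the sum of the bonding and alignment forces of [3],
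$$F_i=c_q\Pi_{q_i}q_\gamma+c_p(P_{q_\gamma\to q_i}p_\gamma-p_i).\tag{1.4}$$
We define the critical speed by
$$\omega_*=\frac{c_p+\sqrt{c_p^2+4c_q}}{\sqrt2}.$$
Our first result is a lower bound for all causal laws.

**Theorem 1.** *There are $\kappa_0,r_0>0$, depending only on $c_q$ and $c_p$, with the following property. Let $N=1$, $d_1(0)>0$, $|p_\gamma(0)|\le\omega$, and*
$$\omega\ge\omega_*-\kappa_0\min\{d_1(0),1\}.$$
*For every causal law with gains $(c_q,c_p)$, there is a smooth target with $|p_\gamma|\le\omega$ and bounded $U_\gamma$ such that*
$$\liminf_{t\to\infty}d_1(t)\ge r_0,\qquad \limsup_{t\to\infty}|q_1(t)-q_\gamma(t)|\ge r_0 .$$

The second result shows that the constant $\omega_*$ is exact for all gains.

**Theorem 2.** *There are $\kappa_1,\mathcal C>0$, depending only on $c_q$ and $c_p$, with the following property. For each $0<\omega<\omega_*$, there are $\sigma_0>0$ and a locally Lipschitz, rotation-equivariant law $F_i=\mathcal F(q_i,p_i,q_\gamma,p_\gamma)$, defined for $|p_\gamma|\le\omega$ and with gains $(c_q,c_p)$, such that*
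$$\max_i d_i(t)\le \mathcal C e^{-\kappa_1(\omega_*-\omega)t}\max_i d_i(0).$$
*This estimate holds for every $N$, every $|\sigma|\le\sigma_0$, every target with $|p_\gamma|\le\omega$, and all initial data with $\max_id_i(0)\le\kappa_1(\omega_*-\omega)$.*

Hence one agent can track all targets of speed at most $\omega$ from all small initial errors if and only if
$$c_q+\frac{c_p\,\omega}{\sqrt2}>\frac{\omega^2}{2}.$$
The smallness assumption in Theorem 2 cannot be removed. Indeed, for $\omega_*-\kappa_0<\omega<\omega_*$, the largest radius of initial errors that a law can handle lies between $\kappa_1(\omega_*-\omega)$ and $(\omega_*-\omega)/\kappa_0$.

The target in Theorem 1 reacts to the agent. Against smooth equivariant laws, a fixed periodic target suffices.

**Theorem 3.** *Let $N\ge1$, $\sigma\in\mathbb R$ and $\omega>\omega_*$. Let the target move at constant speed $\omega$ on a circle of angular radius $\arctan\sqrt2$. Suppose that $F_i=\mathcal F(q_i,p_i,q_\gamma,p_\gamma,U_\gamma)$, where $\mathcal F$ is $C^1$, commutes with rotations, and has gains $(c_q,c_p)$. Then the initial data for which the complete rendezvous occurs form a null set in $(T\mathbb S^2)^N$.*

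**Remark 1.1.**

1. Agents that start at the same phase and use the same locally Lipschitz law $\mathcal F$ stay together and feel no cooperative force. Theorem 1 applies to such data for all $N$ and $\sigma$.
2. The law (1.4) does not reach the limit. It fails as soon as $\omega^2>c_p^2+2c_p\sqrt{c_q}$; see Remark 5.1. For the gains $(5,0.1)$ used in the simulations of [3], this speed is about $0.68$, while $\omega_*\approx3.23$.
3. Theorem 2 in the arXiv version of [3] is stated with no speed restriction. Its law contains a speed-dependent term not covered by (1.3), but the statement still needs a restriction; see Remark 2.2. We do not rely on it.

The mechanism is as follows. To leading order, curvature turns the error into a planar oscillator of frequency $\omega/\sqrt2$. By choosing its heading, the target applies to this oscillator a force of size $\omega^2|y|/2$ in any direction. On circular oscillations, this force balances the bound (1.3) exactly when $\omega=\omega_*$.

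The difficulty is to control all other oscillations. For Theorem 1, we construct a Chetaev function [5, Theorem 4.3] whose growth at the critical speed comes from the Coriolis force. We combine it with step-by-step strategies in the manner of Krasovskii and Subbotin [7]. For Theorem 2, our main functional can increase during one part of an oscillation, and we show that the preceding part pays for this increase. Instability caused by varying or rotating stiffness in a given linear equation is classical; see [4, 6].

Section 2 derives the error system. Section 3 constructs the evading target, and Section 4 studies a planar system at the critical speed. Theorems 2 and 3 are proved in Section 5, and Section 6 lists what remains open.

## 2. Preliminary: reference frame decomposition and auxiliary variables

The number $\Omega=\omega_*/\sqrt2$ solves $\Omega^2=c_q+c_p\Omega$. Using $\Omega t$ as the time variable replaces $(c_q,c_p,\sigma,\omega)$ by $(c_q/\Omega^2,c_p/\Omega,\sigma/\Omega^2,\omega/\Omega)$ and changes $d_i$ by a bounded factor. In all proofs we therefore assume
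$$c_p=c,\qquad c_q=1-c,\qquad 0<c<1,\qquad \omega_*=\sqrt2 .$$

### 2.1. The moving frame

We use the frame of [3]. Let $w_\gamma=q_\gamma\times p_\gamma$, and let $S(t)\in SO(3)$ solve $\dot S\xi=w_\gamma\times S\xi$ with $S(0)=I$. Put
$$x_\gamma=q_\gamma(0),\qquad w=S^Tw_\gamma,\qquad x_i=S^Tq_i,\qquad v_i=\dot x_i,\qquad f_i=S^TF_i .$$

**Proposition 2.1.** *Targets starting at $x_\gamma$ correspond bijectively to $C^1$ functions $w:[0,\infty)\to x_\gamma^\perp$, and their restrictions to $[0,T]$ determine each other. We have $|w|=|p_\gamma|$, $|\dot w|=|U_\gamma|$ and $d_i=|x_i-x_\gamma|+|v_i|$. The system (1.2) becomes*
$$\dot v_i=-|v_i|^2x_i-\langle w,x_i\rangle\big(\Pi_{x_i}w+2x_i\times v_i\big)+\frac\sigma N\sum_j\Pi_{x_i}x_j+f_i,\tag{2.1}$$
*and (1.3) becomes $|f_i|\le(1-c)|x_i-x_\gamma|+c|v_i|$.*

*Proof.* Since $\dot q_\gamma=w_\gamma\times q_\gamma$, we have $q_\gamma=Sx_\gamma$. Also $\dot w=S^T\dot w_\gamma$ and $\dot w_\gamma=q_\gamma\times U_\gamma$. Conversely, $w$ determines $S$ through $\dot S\xi=S(w\times\xi)$, and the target $Sx_\gamma$ has $w_\gamma=Sw$.

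For $\xi\perp q_\gamma$ we have $P_{q_\gamma\to q}\xi=(q_\gamma\times\xi)\times q$. Hence
$$v_i=S^T(p_i-P_{q_\gamma\to q_i}p_\gamma),\qquad S^TP_{q_\gamma\to q_i}U_\gamma=\dot w\times x_i .$$
Differentiating $q_i=Sx_i$ twice gives
$$S^T\dot p_i=\dot v_i+2w\times v_i+\dot w\times x_i+w\times(w\times x_i).$$
Now apply $\Pi_{x_i}$, and use $\Pi_{x_i}(w\times v_i)=\langle w,x_i\rangle x_i\times v_i$ and $\Pi_{x_i}(w\times(w\times x_i))=\langle w,x_i\rangle\Pi_{x_i}w$. ∎

**Remark 2.2.** The law in [3, Theorem 2] adds $2\langle w_\gamma,q_i\rangle q_i\times p_i$ to (1.4). Since $S^Tp_i=v_i+w\times x_i$, this leaves the force $+\langle w,x_i\rangle\Pi_{x_i}w$ in (2.1). That force is omitted in [3, Proposition 3.2]. Suppose $w$ is constant and $|w|^2>c_q$. A unit vector $x\in\operatorname{span}(x_\gamma,w)$ with $\langle x,x_\gamma\rangle=c_q/|w|^2$ satisfies $\langle w,x\rangle w+c_qx_\gamma=|w|^2x$. So all agents can rest at $x\ne\pm x_\gamma$. Subtracting the omitted force restores the structural system analyzed in [3].

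**Lemma 2.3.** *Assume (1.3) and $|w|\le\omega$. There is $M$, depending only on upper bounds for $\omega$ and $|\sigma|$, such that:*

1. *$|\dot d_i|\le M\max_jd_j$ almost everywhere;*
2. *if $0<r\le1/2$ and $\max_j|x_j-x_\gamma|\le r$ on $[t,t+1]$, then $\max_jd_j(t)\le Mr$.*

*Proof.* We have $|\langle w,x_i\rangle|\le\omega\min\{1,|x_i-x_\gamma|\}$ and $|\Pi_{x_i}x_j|\le|x_j-x_i|$. Thus the tangent vector $A_i=\dot v_i+|v_i|^2x_i$ satisfies
$$|A_i|\le M_0\big(\max_j|x_j-x_\gamma|+|v_i|\big).$$
Since $\big|\frac d{dt}|v_i|\big|\le|A_i|$, part (1) follows.

In the setting of (2), the quantity $r+|v_i|$ changes by at most a factor $e^{M_0}$ on $[t,t+1]$. The function $\phi=1-\langle x_i,x_\gamma\rangle$ lies in $[0,r^2/2]$, and
$$\ddot\phi=|v_i|^2\langle x_i,x_\gamma\rangle-\langle A_i,x_\gamma-x_i\rangle\ge\tfrac12|v_i|^2-M_0r(r+|v_i|).$$
If $|v_i(t)|/r$ were large enough in terms of $M_0$, then $\ddot\phi\ge8r^2$ on the whole interval. This would give $\phi(t)-2\phi(t+\frac12)+\phi(t+1)\ge2r^2$, which is impossible. ∎

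### 2.2. Planar coordinates

On the plane $x_\gamma^\perp$, let $Jy=x_\gamma\times y$. With $\Pi=\Pi_{x_\gamma}$, define
$$y_i=\Pi x_i,\qquad u_i=\dot y_i,\qquad Z_i=(y_i,u_i),\qquad \mathcal N(y,u)=(1-c)|y|+c|u|.$$

Assume $d_i\le1/2$. Then $z_i=\langle x_i,x_\gamma\rangle=\sqrt{1-|y_i|^2}\ge7/8$. A tangent vector $\xi$ at $x_i$ has $\langle\xi,x_\gamma\rangle=-\langle\Pi\xi,y_i\rangle/z_i$. Therefore
$$|\Pi\xi|\le|\xi|\le\frac{|\Pi\xi|}{z_i},\qquad |y_i|\le|x_i-x_\gamma|\le\frac{|y_i|}{z_i},\qquad |Z_i|\le d_i\le2|Z_i|.\tag{2.2}$$
In particular, (1.3) implies $|\Pi f_i|\le\mathcal N(Z_i)+O(|Z_i|^3)$.

Since $\Pi(x_i\times v_i)=z_iJu_i-\dot z_iJy_i$, projecting (2.1) gives
$$\dot u_i=-\langle w,y_i\rangle(w+2Ju_i)+\Pi f_i+\mathcal R(Z_i,w)+\frac\sigma N\sum_j\Pi\,\Pi_{x_i}x_j .\tag{2.3}$$
Here $\mathcal R$ is smooth, and $\mathcal R=O(|Z_i|^3)$ for bounded $w$.

For $Z=(y,u)$ we use the auxiliary variables
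$$E=|y|^2+|u|^2,\qquad a=|u|^2-|y|^2,\qquad b=2\langle y,u\rangle,\qquad L=2\langle Jy,u\rangle,$$
$$\Sigma=|u|+|y|,\qquad\Delta=|u|-|y|.$$
They satisfy $E^2=a^2+b^2+L^2$, $a=\Sigma\Delta$ and $2E=\Sigma^2+\Delta^2$. Along $\dot y=u$, $\dot u=-y+g$, we have
$$\dot E=2\langle g,u\rangle,\quad \dot a=-2b+2\langle g,u\rangle,\quad \dot b=2a+2\langle g,y\rangle,\quad \dot L=2\langle g,Jy\rangle.\tag{2.4}$$

## 3. Construction of an evading target

In this section $N=1$, we drop the agent index, and all constants depend only on $c$. Let $k=c/2\in(0,1/2)$, and consider the rotations $Q_\pm=kI\pm\sqrt{1-k^2}\,J$. For $Z\neq0$ define
$$W_\pm=\langle u,Q_\pm y\rangle-\frac{ab}{|Z|},\qquad W=\max_\pm W_\pm,\qquad W^0=\max_\pm\langle u,Q_\pm y\rangle .$$
Let $Q$ be one of the rotations $Q_\pm$ that attains these maxima.

If $y\ne0$, let $n(Z)=\pm(y-Qy)/|y-Qy|$, with the sign chosen so that $\langle n,y\rangle\langle Ju,Qy\rangle\le0$. If $y=0$, let $n(Z)$ be any unit vector. In both cases,
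$$2\langle n,y\rangle n=y-Qy,\qquad |\langle n,y\rangle|=\sqrt{(1-k)/2}\,|y|\ge|y|/2 .$$
For $w=\sqrt2\,n(Z)$, the vector field given by (2.3) is, up to cubic terms,
$$\Xi=\big(u,\,-y+g-2\sqrt2\langle n,y\rangle Ju\big),\qquad g=Qy+f,\qquad |f|\le\mathcal N(Z).\tag{3.1}$$
We call the last term in $\Xi$ the Coriolis term.

**Lemma 3.1.** *There are $\epsilon,\eta,r\in(0,1)$ and a function $\Theta$ with the following properties. The function $\Theta$ is homogeneous of degree zero, takes values in $(-3\pi/2,\pi/2)$, and is smooth near the cone $\mathcal K=\{Z\ne0:W^0\le2\eta|Z|^2\}$. For $0<|Z|\le r$ and every $\Xi$ as in (3.1):*

1. *the maximizing function $W_\pm$ satisfies $DW_\pm\cdot\Xi\ge2\epsilon|Z|^3$;*
2. *if $Z\in\mathcal K$, then $D\Theta\cdot\Xi\le-2\epsilon$.*

*Proof.* (1) We have
$$|f|^2\le\mathcal N^2=|y|^2+ca-c(1-c)\Delta^2,\qquad 2\langle g,Qy\rangle=|g|^2+|y|^2-|f|^2 .$$
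Hence the derivative of $\langle u,Qy\rangle$ along $\Xi$ is at least
$$ka+\langle g,Qy\rangle+|y||\langle Ju,Qy\rangle|\ \ge\ \tfrac12|g|^2+k(1-c)\Delta^2+|y||\langle Ju,Qy\rangle| .$$
By (2.4), the derivative of $-ab/|Z|$ is at least
$$2b^2/|Z|-C(|g|+|\Delta|)|Z|^2-C|Z|^4 .$$
For $|Z|\le1$, Young's inequality gives
$$DW_\pm\cdot\Xi\ge\tfrac12k(1-c)\Delta^2|Z|+|y||\langle Ju,Qy\rangle|+\frac{2b^2}{|Z|}-C|Z|^4 .$$
For either choice of $Q$, the first three terms are continuous and homogeneous of degree three. They have no common zero with $Z\neq0$, because $\Delta=b=0$ forces $u=\pm Jy$ and $|\langle Ju,Qy\rangle|=k|y|^2$. This proves (1) for small $\epsilon$ and $r$.

(2) First omit the Coriolis term, and suppose that $W^0\le0$. Dots denote derivatives along $(u,-y+g)$. The quantity $X_1=\langle y,u\rangle$ satisfies
$$X_1\le0,\qquad X_1^2\ge(1-k^2)|y|^2|u|^2,\qquad \dot X_1\le|u|^2+2k|y||u|-k|y|^2 .$$
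Since $k<1/2$, there is $\epsilon_1>0$ such that
$$|y|^2\dot X_1-2X_1^2\le-|y|^2\big[(1-2k^2)|u|^2-2k|y||u|+k|y|^2\big]\le-\epsilon_1|y|^2|Z|^2 .$$
Let $X_2=|y|^2-\eta_1|u|^2$. Because $\dot X_1=|u|^2+O(|y||Z|)$, a small fixed $\eta_1>0$ gives
$$X_2\dot X_1-X_1\dot X_2\le-\epsilon_1|y|^2|Z|^2-\eta_1|Z|^4+C\eta_1|y||Z|^3\le-\tfrac12\eta_1|Z|^4 .$$

Thus, on $\{W^0\le0\}\setminus\{0\}$, the number $X_2+\mathrm iX_1$ is nonzero and lies in the closed lower half-plane. Its argument $\Theta\in(-3\pi/2,\pi/2)$ is smooth near this set, and $\dot\Theta$ is bounded above there by a negative constant. By homogeneity and compactness, the same holds on $\mathcal K$ if $\eta$ is small. The Coriolis term changes $\dot\Theta$ by $O(|Z|)$, so (2) follows. ∎

*Proof of Theorem 1.* If $\omega>\sqrt2$, we first bring $w$ smoothly to zero during $[0,1]$. Lemma 2.3 gives $d(1)>0$, and we restart with $\omega=\sqrt2$. We may therefore assume $\kappa:=\sqrt2-\omega\ge0$.

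Let $M$ be the constant of Lemma 2.3 for the speed $\sqrt2$. Decrease $r$ so that $r\le\eta$ and $e^Mr\le1/2$. Since $|W-W^0|\le|Z|^3/2$, for $0<|Z|\le r$ we have
$$W\le|Z|^2,\qquad\text{and}\qquad W\ge\eta|Z|^2\quad\text{if }Z\notin\mathcal K.\tag{3.2}$$

*Step 1: the strategy.* Let $0<h<1$, $t_j=jh$ and $Z^j=Z(t_j)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes near $(-\infty,0]$ and equals $1$ on $[1,\infty)$.

Suppose $w$ is defined on $[0,t_j]$. By causality, it determines the agent's phase at $t_j$, and $d(t_j)>0$ by Lemma 2.3. Set $w_j=\omega\,n(Z^j)$ if $d(t_j)\le r$, and $w_j=w(t_j)$ otherwise. On $[t_j,t_{j+1}]$ let
$$w(t)=w(t_j)+\chi\big((t-t_j)/h^2\big)\,\big(w_j-w(t_j)\big).$$
By Proposition 2.1, this defines a smooth target with $|p_\gamma|\le\omega$ and $|U_\gamma|\le Ch^{-2}$.

*Step 2: one time step.* Suppose $d(t_j)\le r$. On $[t_j,t_{j+1}]$ we have $d\le1/2$ and $|Z-Z^j|\le Ch|Z^j|$. The mean of $\Pi f$ over this interval is therefore within $C(h+|Z^j|^2)|Z^j|$ of a vector of length at most $\mathcal N(Z^j)$. Also $w=w_j$ outside a subinterval of length $h^2$. Integrating (2.3), we obtain
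$$Z^{j+1}=Z^j+h\,\Xi+O\big(h(h+\kappa+|Z^j|^2)|Z^j|\big)$$
for some $\Xi$ of the form (3.1) at $Z^j$.

Apply Lemma 3.1 and Taylor's formula. After decreasing $r$, we find $K\ge1$ such that, whenever $d(t_j)\le r$ and $|Z^j|\ge K(h+\kappa)$,
$$W(Z^{j+1})\ge W(Z^j)+\epsilon h|Z^j|^3,\qquad \Theta(Z^{j+1})\le\Theta(Z^j)-\epsilon h\quad\text{if }Z^j\in\mathcal K.\tag{3.3}$$

*Step 3: visits to the target.* A *visit* is a maximal set of consecutive indices $j$ with $d(t_j)\le r$. Set
$$T=\frac{2\pi}\epsilon+1,\qquad \theta=\frac{\sqrt\eta}2e^{-MT},\qquad \kappa_0=\frac{\theta e^{-M}r}{2K},\qquad h=\kappa_0\min\{d(0),1\}.$$
The hypothesis of the theorem says that $\kappa\le h$.

Let a visit begin at $j_0$, and put $\rho=d(t_{j_0})$. Either $j_0=0$ and $\rho=d(0)$, or $\rho\ge e^{-M}r$. In both cases $\theta\rho\ge K(h+\kappa)$.

For indices of the visit with $t_j\le t_{j_0}+T$, we have $|Z^j|\ge e^{-MT}\rho/2\ge\theta\rho$, so (3.3) applies. The function $\Theta$ cannot decrease by $2\pi$. Hence, within this time, either the visit ends or some $Z^j$ lies outside $\mathcal K$.

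In the second case, (3.2) gives $W(Z^j)\ge\theta^2\rho^2$. By induction, using (3.2) and (3.3), we have $|Z^j|\ge\theta\rho$ for the rest of the visit, and $W$ gains at least $\epsilon h\theta^3\rho^3$ at each step. Since $W\le r^2$ during a visit, the visit ends.

Thus every visit is finite, and $d(t_j)\ge\theta e^{-M}r$ for all large $j$. Lemma 2.3(1) gives $\liminf_{t\to\infty} d(t)\ge\theta e^{-2M}r$. Lemma 2.3(2) then gives the lower bound for $\limsup|q-q_\gamma|$. ∎

## 4. A bounded planar system at the critical speed

We now take the side of the agent. If $|w|\le\sqrt2$, then $-\langle w,y\rangle w=-y+Ry$, where $R=I-ww^T$ has norm at most one. The force available to the agent is $\mathcal N=|y|+c\Delta$. When $\Delta\le0$, the agent cancels a fraction of $Ry$. When $\Delta>0$, it cancels all of $Ry$ and brakes with the remaining force.

For $u\ne0$, let $\mu=\mu(y,u)$ be the unique positive root of
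$$c|\mu u+y|=\Sigma .\tag{4.1}$$
The triangle inequality gives $\mu\ge1$. Set $g(0,R)=0$, and for $Z\ne0$ define
$$g(Z,R)=\begin{cases}\dfrac{c|\Delta|}{|y|}\,Ry,&\Delta\le0,\\[2ex] -c\Delta\,\dfrac{\mu u+y}{|\mu u+y|},&\Delta\ge0.\end{cases}$$
Both expressions vanish at $\Delta=0$, and $\mu$ is a simple root of a quadratic equation. So $g$ is locally Lipschitz. It is homogeneous of degree one in $Z$, and hence globally Lipschitz in $Z$, uniformly for $\|R\|\le1$. For such $R$,
$$|g|\le c|\Delta|,\qquad |g-Ry|\le\mathcal N(Z).\tag{4.2}$$

**Proposition 4.1.** *Let $R(t)$ be continuous with $\|R(t)\|\le1$. Every solution of*
$$\dot y=u,\qquad\dot u=-y+g(Z,R(t))\tag{4.3}$$
*satisfies $|Z(t)|\le2|Z(0)|$ for $t\ge0$.*

A nonzero solution never reaches the origin. We may therefore set
$$\tau=b/E,\qquad\delta=a/E,\qquad\ell=L/E,\qquad\text{so that}\quad\tau^2+\delta^2+\ell^2=1 .$$
Let $\lambda=c/\sqrt{4-c^2}\le1/\sqrt3$ and $\beta=c/(2-c)\le1$. We use the two functionals
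$$V=\lambda b+\sqrt{E^2+\lambda^2b^2},\qquad G=(E+\beta b)^2-\beta^2L^2 .$$
Note that $E/\sqrt3\le V\le\sqrt3E$.

The ratio $\alpha=\lambda V/E$ is a positive, increasing, convex function of $\tau$. It satisfies
$$\alpha(0)=\lambda,\qquad\alpha(1)=\lambda^2+\lambda\sqrt{1+\lambda^2}=\beta,\qquad\alpha^2=\lambda^2(1+2\alpha\tau).\tag{4.4}$$
Define $H=V$ for $b\le0$ and $H=\max\{V,\sqrt G\}$ for $b\ge0$. The two definitions agree at $b=0$.

For $b\ge0$, the inequality $\sqrt{1+\lambda^2}\sqrt{1+\lambda^2\tau^2}\ge1+\lambda^2\tau$ gives $E+\beta b\le\sqrt{1+\lambda^2}\,V$. Also $\beta E\ge\alpha E=\lambda V$. Consequently, for all $Z\neq0$,
$$V\le H\le V\sqrt{1+\lambda^2(1-\ell^2)} .\tag{4.5}$$

**Lemma 4.2.** *$H$ is nonincreasing on every time interval on which $\Delta\le0$.*

*Proof.* By (2.4) and (4.2), $\dot b\le-2|\Delta|(\Sigma-c|y|)\le0$. So $b$ is nonincreasing, and it suffices to prove the following three statements.

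*(a) $\dot V\le0$ if $|u|\ge\tau|y|$. In particular, this holds if $b\le0$.* We have
$$\sqrt{1+\lambda^2\tau^2}\,\dot V=\dot E+\alpha\dot b\le2|\Delta|\big(c|u+\alpha y|-\alpha\Sigma\big).$$
The last relation in (4.4) is equivalent to $4\alpha^2=c^2(1+2\alpha\tau+\alpha^2)$. Moreover,
$$2|u+\alpha y|^2=E(1+2\alpha\tau+\alpha^2)+a(1-\alpha^2).$$
It follows that
$$c^2|u+\alpha y|^2-\alpha^2\Sigma^2=\frac{c^2\Delta}4\Big[(3+2\alpha\tau-\alpha^2)|u|+(1-2\alpha\tau-3\alpha^2)|y|\Big].$$
Since $3\alpha^2\le1+2\alpha\tau$, the bracket is at least
$$(2+2\alpha^2)|u|-4\alpha\tau|y|\ge4\alpha(|u|-\tau|y|).$$
This proves (a).

*(b) $G>V^2$ if $|u|<\tau|y|$.* Here $0<\tau\le1$, and
$$\tau^2+\ell^2=\Big(\frac{2|y||u|}E\Big)^2<\frac{4\tau^2}{(1+\tau^2)^2}\le\frac45\tau+\frac65\tau^2 .$$
The last inequality holds because
$$(2+3\tau)(1+2\tau^2)-10\tau=6\tau\big(\tau-\tfrac12\big)^2+\big(10\tau^2-\tfrac{17}2\tau+2\big)>0 .$$
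Convexity of $\alpha$ gives $\beta-\alpha\ge(1-\tau)(\beta-\lambda)$. By (4.4) and the concavity of $1-(1+2\beta)^{-1/2}$,
$$\beta-\lambda=\beta\big(1-(1+2\beta)^{-1/2}\big)\ge\big(1-3^{-1/2}\big)\beta^2\ge\tfrac25\beta^2 .$$
Using $V^2=E^2(1+2\alpha\tau)$, we obtain
$$\frac{G-V^2}{E^2}=2\tau(\beta-\alpha)+\beta^2(\tau^2-\ell^2)\ge\beta^2\Big(\frac45\tau+\frac15\tau^2-\ell^2\Big)>0 .$$

*(c) $\dot G\le0$ if $b\ge0$.* Put $\zeta=\beta^2L/(E+\beta b)$. By (2.4),
$$\frac{\dot G}{4(E+\beta b)}=\beta\Sigma\Delta+\langle g,u+\beta y-\zeta Jy\rangle .$$
Since $\beta^2|y|^2\le E+\beta b$,
$$|u+\beta y-\zeta Jy|^2=|u+\beta y|^2-\zeta L+\zeta^2|y|^2\le|u+\beta y|^2 .$$
Finally, $|u|\le|y|$ and $\beta\le1$ give $c|u+\beta y|\le\frac{c(1+\beta)}2\Sigma=\beta\Sigma$. Together with (4.2), this proves (c).

By (a) and (b), $\dot V\le0$ wherever $V$ attains the maximum that defines $H$. The lemma follows. ∎

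**Lemma 4.3.** *$V$ is nonincreasing while $\Delta>0$. Suppose that $\Delta>0$ on $(t_0,t_1)$, that $\Delta=0$ at both endpoints, and that $b(t_0)<0<b(t_1)$. Then $H(t_1)\le H(t_0)$.*

*Proof.* While $\Delta>0$, equations (2.4) and (4.1) give
$$\mu\dot E+\dot b=0,\qquad \dot b\ge2\Delta(\Sigma-c|y|)>0 .$$
Put
$$\Lambda=\mu+\tau>0,\qquad \Lambda_0=\sqrt{\lambda^{-2}+\tau^2},\qquad \mu_0=\Lambda_0-\tau\ge1 .$$
Then $\Lambda\dot E=-E\dot\tau$, so $\tau$ is strictly increasing. Since $\log V=\log E+\operatorname{arsinh}(\lambda\tau)$,
$$-\frac{d}{d\tau}\log V=\frac1\Lambda-\frac1{\Lambda_0}.$$

Squaring (4.1), we find
$$(1+\delta)\mu^2+2\tau\mu+1-\delta=\frac{2+2\sqrt{1-\delta^2}}{c^2}\le\frac4{c^2}-\delta^2 .$$
That is, $\Lambda^2+\delta(\mu^2-1)+\delta^2\le\Lambda_0^2$. In particular, $\xi:=\Lambda_0-\Lambda=\mu_0-\mu$ is nonnegative. Inserting $\Lambda^2\ge\Lambda_0^2-2\Lambda_0\xi$ and $\mu^2\ge\mu_0^2-2\mu_0\xi$ gives
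$$-\frac d{d\tau}\log V\ge\frac\xi{\Lambda_0^2}\ge\Gamma(\tau,\delta):=\frac{\delta(\mu_0^2-1+\delta)}{2\Lambda_0^2(\Lambda_0+\delta\mu_0)}\ge0 .\tag{4.6}$$
This proves the first assertion.

The function $\Gamma$ is nondecreasing in $\delta$. For $0<\delta\le1$, the function $s\mapsto(s^2-1+\delta)/(\Lambda_0+\delta s)$ is an affine function plus a positive multiple of $1/(\Lambda_0+\delta s)$. It is therefore convex for $s>0$. Averaging its values at $s=\Lambda_0\pm\tau$ and using $\Lambda_0^2\ge2$, we get
$$\frac{\Gamma(\tau,\delta)+\Gamma(-\tau,\delta)}2\ge\frac{\delta(\Lambda_0^2-1+\delta)}{2\Lambda_0^3(1+\delta)}\ge\frac\delta{4\Lambda_0}.\tag{4.7}$$

Next we bound $\delta$ from below. Write $g=-\nu(\mu u+y)$ with $\nu\ge0$. By (2.4),
$$\dot\ell=\nu(\mu\delta+\tau)\ell .$$
Hence $\tau^2+\delta^2=1-\ell^2$ is nonincreasing wherever $\delta+\tau\ge0$.

Let $\tau_1=\tau(t_1)>0$. The quantity $\delta+\tau$ is negative at $t_0$ and positive at $t_1$. Let $t'$ be its last zero. On $[t',t_1]$ we have $\tau^2+\delta^2\ge\tau_1^2$, and so $\tau(t')\le-\tau_1/\sqrt2$. Thus the solution passes through all of $|\tau|\le\tau_1/\sqrt2$ with $\delta\ge\sqrt{\tau_1^2-\tau^2}$.

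By (4.6) and (4.7),
$$\log\frac{V(t_0)}{V(t_1)}\ge\int_{-\tau_1/\sqrt2}^{\tau_1/\sqrt2}\frac{\sqrt{\tau_1^2-\tau^2}}{4\sqrt{\lambda^{-2}+1/2}}\,d\tau=\frac{\pi+2}{8\sqrt{\lambda^2+\lambda^4/2}}\cdot\frac{\lambda^2\tau_1^2}2\ge\frac{\lambda^2\tau_1^2}2 .$$
The last step uses $\lambda^2+\lambda^4/2\le7/18<(5/8)^2$. At $t_1$ we have $1-\ell^2=\tau_1^2$, so (4.5) gives
$$H(t_1)\le e^{\lambda^2\tau_1^2/2}V(t_1)\le V(t_0)=H(t_0).\qquad∎$$

*Proof of Proposition 4.1.* By (2.4) and (4.2), $|\dot a|+|\dot b|\le6(|a|+|b|)$. So $(a,b)$ vanishes either always or never. In the first case, $g=0$ and $E$ is constant.

In the second case, $\dot a=-2b\ne0$ at every zero of $a$. These zeros are therefore isolated. The solution enters $\{\Delta>0\}$ with $b<0$ and leaves it with $b>0$.

We claim that $H\le\frac2{\sqrt3}V(0)$ at all times with $\Delta\le0$. At the first such time, this follows from (4.5) and the first part of Lemma 4.3. Lemma 4.2 and the second part of Lemma 4.3 propagate the bound.

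Since $V\le H$, and $V$ does not increase while $\Delta>0$, we obtain $V(t)\le\frac2{\sqrt3}V(0)$ for all $t$. Hence $E(t)\le2\sqrt3\,E(0)\le4E(0)$. ∎

## 5. Asymptotic analysis below and above the critical speed

### 5.1. Complete rendezvous

We prove Theorem 2. A law that works for one speed bound also works for smaller ones. We may therefore assume that $\Omega:=\omega/\sqrt2$ lies in $[1/2,1)$. Unless stated otherwise, constants depend only on $c$.

For $|w|\le\omega$, the matrix $R=I-ww^T/\Omega^2$ has norm at most one. For $0<\epsilon\le1$, define
$$f^0(y,u,w)=\Omega^2\big[g\big((y,u/\Omega),R\big)-Ry\big],$$
$$f^\epsilon(y,u,w)=f^0(y,u+\epsilon y,w)-2\epsilon u-\epsilon^2y .$$
By (4.2), $|f^0|\le\Omega\,\mathcal N$, and hence $|f^\epsilon|\le(\Omega+C\epsilon)\mathcal N$.

Suppose that $y$ solves
$$\ddot y=-\langle w,y\rangle w+f^\epsilon(y,\dot y,w).\tag{5.1}$$
By homogeneity, $e^{\epsilon t}y$ solves the same equation with $f^0$ in place of $f^\epsilon$. In the time variable $\Omega t$, that equation is (4.3). Proposition 4.1 gives an absolute constant $C_1\geq1$ such that
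$$|Z(t)|\le C_1e^{-\epsilon(t-s)}|Z(s)|,\qquad t\ge s.\tag{5.2}$$

We now lift this law to the sphere. For $d\le1/2$, let $\hat f$ be the tangent vector at $x$ with
$$\Pi\hat f=f^\epsilon(y,u,w)+2\langle w,y\rangle Ju-\mathcal R(Z,w).$$
By (2.2), $|\hat f|\le(\Omega+C\epsilon+C|Z|)\mathcal N(Z)$. Choose $\epsilon$ to be a small fixed multiple of $1-\Omega$. Then $2\epsilon\le1/2$, and $|\hat f|\le\mathcal N(Z)$ whenever $d\le2\epsilon$.

Let $\psi$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Our law is
$$f=\psi(d/\epsilon)\,\hat f+\big(1-\psi(d/\epsilon)\big)\big((1-c)\Pi_xx_\gamma-cv\big).$$
It is locally Lipschitz and satisfies (1.3) everywhere. It is built from $(x,v,w,x_\gamma)$ by operations that commute with rotations. So $F=Sf$ is given by the same formula in the variables $(q,\,p-w_\gamma\times q,\,w_\gamma,\,q_\gamma)$, and it does not involve $S$. Solutions are unique, and they are global by Lemma 2.3.

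Let $\mathcal Z=\max_i|Z_i|$. As long as $\max_id_i\le\epsilon$, equation (2.3) for each agent is (5.1) plus a term of size at most $4|\sigma|\mathcal Z$. Choose $T$ with $C_1e^{-\epsilon T}=1/4$. The right-hand side of (5.1) is globally Lipschitz in $Z$. For $|\sigma|\le1$, Gronwall's inequality and (5.2) therefore give
$$\mathcal Z(t)\le\big(C_1e^{-\epsilon(t-s)}+C_T|\sigma|\big)\mathcal Z(s),\qquad s\le t\le s+T.$$
Here $C_T\ge1$ depends on $T$ and $c$, but not on $N$ or the target.

Take $\sigma_0=1/(4C_T)$. Iterating, we obtain
$$\max_id_i(t)\le4(C_1+1)\,2^{-t/T}\max_id_i(0).$$
If $\max_id_i(0)\le\epsilon/(8(C_1+1))$, continuity shows that $\max_id_i\le\epsilon$ for all time. Both $\epsilon$ and $1/T$ are fixed multiples of $\omega_*-\omega$. This proves Theorem 2. ∎

### 5.2. Circular targets

We prove Theorem 3. Let $|w_0|=\omega$ with $w_0\perp x_\gamma$, and let $\Omega=\pm\omega/\sqrt2$. Let $B(t)$ be the rotation about $x_\gamma$ through the angle $\Omega t$, and take $w=Bw_0$.

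The frame $SB$ has constant angular velocity $w_0+\Omega x_\gamma$. Hence $q_\gamma=SBx_\gamma$ moves at speed $\omega$ on a circle of angular radius $\arctan(\omega/|\Omega|)=\arctan\sqrt2$. Every target in the theorem arises in this way.

By equivariance, the variables $(B^Tx_i,B^Tv_i)$ solve an autonomous $C^1$ system. Its flow is complete by Lemma 2.3(1). The state in which all agents are at $(x_\gamma,0)$ is an equilibrium.

The diagonal, where all agents coincide, is invariant, and the cooperative force vanishes on it. By (2.3), the linearization on the diagonal has characteristic polynomial
$$\Phi(s)=\det\big[(sI+\Omega J)^2+w_0w_0^T-K_q-K_p(sI+\Omega J)\big].$$
Here the $2\times2$ matrices $K_q$ and $K_p$ are the derivatives of the feedback with respect to $y$ and $u$ in this frame. By (1.3), $\|K_q\|\le c_q$ and $\|K_p\|\le c_p$.

The symmetric matrix $w_0w_0^T-\Omega^2I$ has eigenvalues $\pm\Omega^2$. Since $\omega>\omega_*$,
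$$\|K_q+\Omega K_pJ\|\le c_q+c_p|\Omega|<\Omega^2 .$$
Thus $w_0w_0^T-\Omega^2I-\vartheta(K_q+\Omega K_pJ)$ is invertible for all $0\le\vartheta\le1$, and so $\Phi(0)<0$. As $\Phi$ is monic, it has a positive root. This root is also an eigenvalue of the full linearization.

We use the center-stable manifold theorem [10, Theorem III.7] in the following form. Suppose the derivative of a $C^1$ diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a sufficiently small neighborhood of the fixed point lie in a $C^1$ disk of positive codimension.

Apply this to the time-one map. By Lemma 2.3(2), the complete rendezvous implies convergence to the equilibrium. The corresponding initial data therefore lie in a countable union of preimages of that disk, which is a null set. ∎

**Remark 5.1.** For the law (1.4), $K_q=-c_qI$ and $K_p=-c_pI$. Choose instead $\Omega^4=c_q(c_q+\omega^2)$. Then
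$$\Phi(0)=(c_q-\Omega^2)(c_q+\omega^2-\Omega^2)+c_p^2\Omega^2=\Omega^2\Big[c_p^2-\big(\sqrt{c_q+\omega^2}-\sqrt{c_q}\big)^2\Big].$$
This is negative when $\omega^2>c_p^2+2c_p\sqrt{c_q}$. By the same argument, the rendezvous with this circular target then fails for almost all initial data. The threshold is strictly below $\omega_*^2=c_p^2+2c_q+c_p\sqrt{c_p^2+4c_q}$.

## 6. Conclusion

On the sphere, full knowledge of the target's position, velocity and acceleration does not make up for weak feedback. One agent with gains $(c_q,c_p)$ can locally track all targets of speed at most $\omega$ exactly when $\omega<\omega_*$. Near this limit, the best possible radius of initial errors has order $\omega_*-\omega$.

Two questions remain open. Theorem 2 assumes a weak cooperative force, and we do not know whether every speed below $\omega_*$ is attainable under (1.3) for every $\sigma>0$. Also, Theorem 1 shows that tracking from large initial errors already fails at speeds strictly below $\omega_*$, but we have not determined that threshold.
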